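\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\Bu}{\mathsf B}
\newcommand{\M}{\mathsf M}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\wh}{\widehat}
\title{Tomography of quantum channels\\ without resetting the environment}
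\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Channel tomography assumes that every query meets a fresh environment. We study an unknown unitary interaction between a $d$-dimensional system and an inaccessible $r$-dimensional environment that is never reset. From a single trajectory, the learner must predict the next $H$ queries to error $\epsilon$ under every adaptive quantum strategy. We assume nothing about mixing, observability, or the initial state.
\begin{itemize}
\item We solve this problem with $\poly(d,r,H,1/\epsilon)$ queries and time. The protocol uses one qubit besides the system.
\item We show that the Choi state of $O(drH^2\log(2r)/\epsilon^2)$ consecutive queries controls the worst-case distance over $H$ queries up to error $\epsilon$. This length is optimal in $d$, $r$ and $H$ up to the logarithm. It yields a nonadaptive protocol with $\widetilde O(d^3r^4H^2/\epsilon^4)$ queries.
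\item A nonadaptive protocol without quantum memory needs $2^{\Omega(r)}$ queries.
\end{itemize}
\end{abstract}

\section{Introduction}

Quantum channel tomography turns experiments on a device into a classical model of it. Its query complexity is now well understood. For a channel on $\C^d$ of Kraus rank $r$, diamond-norm error $\epsilon$ can be reached with $O(d^2r/\epsilon^2)$ coherent queries, which is optimal for $r\ge2$ \cite{MB25,CGOYZ26,CO26b}. Chen and Oufkir \cite{CO26a} showed that the complexity is $\widetilde\Theta(d^2r^2/\epsilon^2)$ for \emph{incoherent} protocols, which keep no quantum information between queries.

Physically, $r$ is the dimension of an environment with which the system interacts. All these results assume that the environment is restored after each query. An experimenter who cannot touch the environment has no direct way to restore it. A long-lived defect or a cluster of nuclear spins remembers earlier queries, and the device is then a channel with memory \cite{KW05}.

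The experimenter now sees one trajectory, and every measurement changes the state of the environment. The environment may mix arbitrarily slowly, so waiting does not replace a reset. A useful model must also predict sequences of queries in which later inputs depend coherently on earlier outputs.

\begin{question}\label{q}
Can a channel be learned efficiently, in a worst-case norm, if its environment is never reset? How much quantum memory does the learner need?
\end{question}

We show that polynomial time and one qubit suffice whenever the environment is closed, meaning that it interacts only with the system.

\subsection{Main results}

Let $U$ be an unknown unitary on $\mathrm{SE}=\C^d\otimes\C^r$, where $d\ge2$. In a query, the learner supplies $\mathrm S$, the unitary $U$ acts, and $\mathrm S$ is returned. The register $\mathrm E$ starts in an unknown state and persists between queries.

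The unitary need not be identifiable: consider $U=I\otimes W$. We therefore ask for everything that can be observed in the next $H$ queries. Write $\cP_H(U,\sigma)$ for the process formed by $H$ queries when $\mathrm E$ starts in $\sigma$. A protocol ends with a classical transcript $Z$, and $\sigma_Z$ denotes the state of $\mathrm E$ conditioned on $Z$. The protocol \emph{learns horizon $H$ to error $\epsilon$} if its output $\wh\cP$ satisfies
\[
\E\,\|\wh\cP-\cP_H(U,\sigma_Z)\|_\diamond\le\epsilon
\]
for every $U$ and every initial state. Here $\|\cdot\|_\diamond$ is the strategy norm, the multi-query version of the diamond norm. By Markov's inequality, the error is at most $3\epsilon$ with probability at least $2/3$. Throughout, $0<\epsilon\le1$.

\begin{theorem}[Efficient learning, Theorem~\ref{thm:main} restated]\label{thm:i-main}
There is a protocol that learns horizon $H$ to error $\epsilon$ with $\poly(d,r,H,1/\epsilon)$ queries and time. Its only quantum registers are $\mathrm S$ and one qubit, and it measures $\mathrm S$ after every query.
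\end{theorem}

All measurements in this protocol have rank one. Thus, if the environment starts in a pure state, the prediction is for the pure state it actually occupies at the end.

The proof rests on a comparison of average-case and worst-case distances. Let $\rho_N(U,\sigma)$ be the Choi state of $N$ consecutive queries.

\begin{theorem}[Choi states control all strategies, Theorem~\ref{thm:compare}(ii) restated]\label{thm:i-compare}
For any two pairs $(U,\sigma)$ and $(U',\sigma')$ with environment dimension $r$, and any $N\ge2H$,
\[
\|\cP_H(U,\sigma)-\cP_H(U',\sigma')\|_\diamond
\le\|\rho_N(U,\sigma)-\rho_N(U',\sigma')\|_1+12H\sqrt{\frac{dr\log(2r)}N}.
\]
\end{theorem}

The standard comparison, at $N=H$, loses a factor $d^{O(H)}$. Proposition~\ref{prop:tight} shows that a length $N=\Omega(drH^2)$ is necessary.

\begin{theorem}[Nonadaptive learning, Theorem~\ref{thm:nonadaptive} restated]\label{thm:i-nonadaptive}
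A nonadaptive protocol with maximally entangled inputs learns horizon $H$ to error $\epsilon$ using $\widetilde O(d^3r^4H^2/\epsilon^4)$ queries. It outputs a unitary on $\C^d\otimes\C^r$ and a state on $\C^r$.
\end{theorem}

This protocol measures blocks of outputs jointly, and we claim no time bound for it. If the environment mixes, it also recovers $U$ up to a phase and a basis of $\mathrm E$ (Corollary~\ref{cor:identify}). One cannot give up both adaptivity and quantum memory.

\begin{theorem}[Lower bound, Theorem~\ref{thm:lower} restated]
For $d=2$ and even $r$, every nonadaptive incoherent protocol that learns horizon $r+1$ to error $1/4$ uses $2^{\Omega(r)}$ queries.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Learning from a single trajectory.}
\smallskip
\begin{tabular}{lll}
\toprule
Protocol & Queries & Reference\\
\midrule
Adaptive, one qubit, polynomial time & $\poly(d,r,H,1/\epsilon)$ & Theorem~\ref{thm:main}\\
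Nonadaptive, joint measurements & $\widetilde O(d^3r^4H^2/\epsilon^4)$ & Theorem~\ref{thm:nonadaptive}\\
Nonadaptive, incoherent & $2^{\Omega(r)}$ for $H=r+1$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of techniques}

\textbf{From Choi states to strategies.} In \cite{CO26a}, the maximally entangled input is optimal when it spreads the environment evenly over its dimensions. Otherwise a better input is found adaptively. For a closed environment, a long run makes this search unnecessary.

A maximally entangled input acts on $\mathrm E$ by a channel $\Phi$. The entropy of the Choi state of $\Phi^k$ is at most $2\log r$, so its increments become small. Because $U$ is unitary, each increment equals a relative entropy that measures how much $\mathrm E$ remembers of an input supplied $k$ queries earlier. Hence the environment eventually forgets which strategy was used on the first $H$ queries. By Uhlmann's theorem, the result of any such strategy can then be extracted from the long Choi state.

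\medskip\noindent\textbf{One qubit of memory.} Every multipartite vector has amplitudes of equal modulus in a suitable adaptive product basis. We use one control qubit to interfere two such bases, shifted by a random string. This gives a $\pm1$ variable whose mean is the real part of any chosen matrix element of the Choi state.

\medskip\noindent\textbf{Learning while the environment drifts.} We grow a chain of subspaces that approximately support the Choi states of lengths $1,\dots,N$. Different stages may see very different environment states. However, every state is bounded by the identity, so the total weight that can ever be discovered at each length is at most $r$. A random stage therefore misses little, and yields a model for the average environment state of that stage. With high probability, a moderate multiple of this average dominates the current state. We use the model as a prior and condition it on further outcomes until it tracks the environment.

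\medskip\noindent\textbf{Lower bound.} A hidden qubit controls reflections of the system about secret axes. Any measurement fixed in advance dephases this qubit, and so erases a phase that a tailored strategy reads with certainty.

\subsection{Related work}

\textbf{Identifying an inaccessible environment.} Ryb\'ar and Ziman \cite{RZ15} studied our model and gave an estimation method for a qubit system with a qubit environment. Owari, Maruyama, Takui and Kato \cite{OMTK13} determined what can be identified about a finite closed environment, using a steering protocol and exact state tomography. Gu\c t\u a and Kiukas \cite{GK15} proved identifiability and local asymptotic normality for primitive quantum Markov chains. Likelihood maximization on a single record was explored numerically in \cite{LVGF20}. To our knowledge, no earlier work gives a polynomial bound on queries or time that holds for all $U$.

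\medskip\noindent\textbf{Learning processes with memory.} Process-tensor tomography \cite{PRFPM18} uses independent repetitions, and its general form has cost exponential in $H$. Polynomial guarantees are known for finitely correlated states under singular-value conditions \cite{FGLRW23}, and for episodic reinforcement learning under an observability condition \cite{LHHFG26}. Those works allow open environments. Zambrano \cite{Zam26} estimates the time average of a drifting state or channel by martingale methods, as we do within one stage. A classical counterpart of our problem is learning automata without resets \cite{RS93}.

\medskip\noindent\textbf{Sources of the techniques.} Our entropy argument is a quantum version of the entropy method for random walks \cite{KV83,BDKY15}. That a forgetful environment releases its state to the outputs underlies \cite{BG07}. The chain of subspaces follows matrix product state tomography \cite{CPF10}, and the conditioning step follows \cite{SKLV18}. Adaptive product bases with flat amplitudes appear in \cite{GHO25}, and a related construction in \cite{WSHV00}. Given these bases, our overlap test is a Hadamard-test form of direct fidelity estimation \cite{FL11}; see \cite{PCKTJ} for phase states.

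\subsection{Discussion}

Our results answer Question~\ref{q} for closed environments, except for the last qubit. We do not know whether an adaptive protocol with no quantum memory can use polynomially many queries.

Some restriction on the environment is needed. If it may leak information to a further bath, it can implement a classical combination lock \cite{Moo56}, which takes exponentially many queries to open. Polynomial dependence on $r$ is also unavoidable: a clock with $r$ positions can apply a different secret gate at each one.

The degree of the polynomial in Theorem~\ref{thm:i-main} is very large, and we have not tried to reduce it. That protocol outputs a time-dependent model with an $r^2$-dimensional environment. Finding a practical algorithm, and the optimal exponents in Theorem~\ref{thm:i-nonadaptive}, are open problems.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} proves the upper bounds, with their technical lemmas collected in Section~\ref{sec:technical}. Section~\ref{sec:lower} proves the lower bounds.

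\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert--Schmidt and operator norms, and also use $\|\cdot\|_1$ for the $L^1$ distance of probability laws. The notation $\widetilde O$ hides logarithms of all parameters.

\subsection{Closed processes and Choi states}

A \emph{closed process} $\cP=(U_1,\dots,U_N;\sigma)$ has an environment that starts in $\sigma$, and applies the unitary $U_t$ to $\mathrm{SE}$ in query $t$. It is \emph{time-independent} if all $U_t$ are equal. A \emph{strategy} $\pi$ prepares $\mathrm S$ with any finite workspace and applies arbitrary channels to both between queries. Let $\cP(\pi)$ be its final state. The strategy distance \cite{CDP08,Gut12} is
\[
\|\cP-\cP'\|_\diamond=\sup_\pi\|\cP(\pi)-\cP'(\pi)\|_1 .
\]

A \emph{Choi query} sends the second half of a fresh $\ket\Gamma=d^{-1/2}\sum_a\ket a\ket a$, and keeps the reference $\mathrm A_t$ and the output $\mathrm B_t$. The \emph{Choi state} $\rho(\cP)$ is the state of $\mathrm A_1\mathrm B_1\cdots\mathrm A_N\mathrm B_N$ after $N$ Choi queries. For the unknown $U$, we abbreviate $\rho_t(\sigma)=\rho_t(U,\sigma)$. The map $\sigma\mapsto\rho_t(\sigma)$ is a channel, and
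\begin{equation}\label{eq:choi}
\operatorname{rank}\rho_t(\sigma)\le r\operatorname{rank}\sigma\le r^2,
\qquad
\tr_{\mathrm B_t}\rho_t(\sigma)=\rho_{t-1}(\sigma)\otimes I/d .
\end{equation}

Time counts arithmetic operations on real numbers, with a spectral decomposition charged polynomially in the dimension. Vectors on many registers are stored as matrix product states (MPS). Their inner products, linear combinations, partial contractions and one-site marginals take time polynomial in the length and bond dimension.

\subsection{Distances and prediction}

The Bures distance $\Bu(\alpha,\beta)$ is the least Euclidean distance between purifications of $\alpha$ and $\beta$. It is a metric. By Uhlmann's theorem, any two given purifications can be brought to this distance by a unitary on the purifying space, after padding the two purifying spaces to equal dimension. For the relative entropy $\mathsf D$ and a projector $P$, we use the standard inequalities \cite{Wat18}
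\begin{equation}\label{eq:standard}
\Bu^2\le\|\alpha-\beta\|_1\le2\Bu,\qquad
\Bu^2\le\mathsf D(\alpha\|\beta),\qquad
\|\alpha-P\alpha P\|_1\le2\sqrt{1-\tr P\alpha}.
\end{equation}
For two ensembles of states, the triangle inequality gives
\begin{equation}\label{eq:condition}
\sum_yp(y)\|\alpha_y-\alpha'_y\|_1\le2\sum_y\|p(y)\alpha_y-p'(y)\alpha'_y\|_1 .
\end{equation}
This holds for any choice of $\alpha'_y$ when $p'(y)=0$. Accordingly, a model conditioned on an event of probability zero is assigned an arbitrary state.

\begin{fact}[Merging of predictions]\label{fact:merge}
Let $p\le\kappa q$ be laws of $(Y_1,\dots,Y_J)$, and let $p_j,q_j$ be the conditional laws of $Y_j$ given $Y_{<j}$. For $Y\sim p$ and uniform $j$, we have $\E\|p_j-q_j\|_1\le\sqrt{2(\log\kappa)/J}$.
\end{fact}
\begin{proof}
The chain rule gives $\sum_j\E\,\mathsf D(p_j\|q_j)=\mathsf D(p\|q)\le\log\kappa$. Apply the inequalities of Pinsker and Jensen.
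\end{proof}

\begin{fact}[Haar-random bases \cite{AE07,MWW09}]\label{fact:haar}
Let $\M$ measure in a Haar-random basis and record the basis and the outcome. There is an absolute constant $c_0>0$ such that $\|\M(\alpha)-\M(\beta)\|_1\ge c_0\|\alpha-\beta\|_2$ for all states $\alpha,\beta$.
\end{fact}

\section{Upper bounds}\label{sec:upper}

We first treat maximally entangled inputs with unrestricted measurements, and then give the efficient protocol.

\subsection{Maximally entangled inputs}

The efficient protocol will produce a time-dependent model, so we prove the comparison in that generality.

\begin{theorem}[Choi states control all strategies]\label{thm:compare}
Let $\cP,\cP'$ be closed processes of length $N\ge2H$ whose environment dimensions sum to $R$. For $0\le t\le N-H$, let $\delta_t$ be the supremum of $\|\cP(\pi)-\cP'(\pi)\|_1$ over strategies that make $t$ Choi queries and then $H$ arbitrary queries, with access to the Choi registers. Put
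\[
\Delta=\|\rho(\cP)-\rho(\cP')\|_1+8H\sqrt{dR\log R/N}.
\]
\begin{enumerate}
\item[\rm(i)] The average of $\delta_t$ over $t$ is at most $\Delta$.
\item[\rm(ii)] If both processes are time-independent, then $\delta_0\le\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Form one process with unitaries $U_u\oplus U'_u$ and environment $\C^R$. Start it in $(\ket\psi\ket0+\ket{\psi'}\ket1)/\sqrt2$, where $\psi,\psi'$ purify the two initial states. Let $\mathrm F$ consist of the purifying register and the flag qubit. Let $\Psi_u$ be the channel on $\mathrm E$ induced by Choi queries at times $u,\dots,N$, and let $g_u$ be given by Lemma~\ref{lem:forget}.

\textbf{The environment forgets the strategy.} Fix $\pi$ as in the definition of $\delta_t$. Purify it and append Choi queries up to length $N$. Let $\xi_u$ be the state of $\mathrm{EF}$ after query $u$. Operations of the learner do not change this marginal, so Lemma~\ref{lem:forget} gives
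$\Bu(\Psi_{u+1}(\xi_u),\Psi_u(\xi_{u-1}))\le\sqrt{dRg_u}$. Therefore
\[
\Bu\bigl(\Psi_{t+H+1}(\xi_{t+H}),\Psi_{t+1}(\xi_t)\bigr)\le b_t:=\sum_{u=t+1}^{t+H}\sqrt{dRg_u}.
\]
The two arguments are the final states of $\mathrm{EF}$ under the extended $\pi$ and under $N$ Choi queries.

\textbf{Simulation from the Choi state.} In both experiments the learner holds a purification of $\mathrm{EF}$. So an isometry on the Choi registers maps the second global vector to within $b_t$ of the first. If $e_0,e_1$ are the errors on the two normalized flag branches, then $(e_0^2+e_1^2)/2\le b_t^2$, and $e_0+e_1\le2b_t$. After discarding the extra registers, a single channel maps $\rho(\cP)$ to within $2e_0$ of $\cP(\pi)$, and $\rho(\cP')$ to within $2e_1$ of $\cP'(\pi)$. Hence
\[
\delta_t\le\|\rho(\cP)-\rho(\cP')\|_1+4b_t .
\]

\textbf{Bounding $b_t$.} Each $u$ occurs in at most $H$ of the sums, and $\sum_ug_u\le2\log R$. By Cauchy--Schwarz, the average of $b_t$ is at most
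\[
H\sqrt{2dR\log R/(N-H+1)}\le2H\sqrt{dR\log R/N}.
\]
This proves (i). In case (ii), $g_u$ is nondecreasing. Thus $g_u\le2\log R/(N-H+1)$ for $u\le H$, and $b_0$ obeys the same bound.
\end{proof}

Theorem~\ref{thm:i-compare} is part (ii) with $R=2r$.

\begin{algorithm}[Nonadaptive experiment]\label{alg:blocks}
Given $N$ and $J$, draw $j$ uniformly from $\{1,\dots,J\}$. Repeat $j-1$ times: make $N$ Choi queries and measure their $2N$ registers in a fresh Haar-random basis. Output the estimate $(\wh U,\wh\psi)$ of Lemma~\ref{lem:forecast}.
\end{algorithm}

\begin{theorem}[Nonadaptive learning]\label{thm:nonadaptive}
For suitable $N$ and $J$ with $JN=\widetilde O(d^3r^4H^2/\epsilon^4)$, Algorithm~\ref{alg:blocks} learns horizon $H$ to error $\epsilon$, with output $\cP_H(\wh U,\wh\psi)$.
\end{theorem}
\begin{proof}
Take $N=\lceil(24H/\epsilon)^2dr\log(2r)\rceil$. Apply Lemma~\ref{lem:forecast} with error $\epsilon/2$, and then Theorem~\ref{thm:i-compare}.
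\end{proof}

\begin{corollary}[Recovering the interaction]\label{cor:identify}
Let $\Phi(X)=\tr_{\mathrm S}[U(I/d\otimes X)U^\dagger]$ and $0<g\le1$. Suppose that $\|\Phi(X)\|_2^2\le(1-g)\|X\|_2^2$ for all traceless $X$. With $\widetilde O(d^3r^4/(g\epsilon)^2)$ queries, Algorithm~\ref{alg:blocks} outputs, with probability at least $2/3$, a unitary $\wh U$ such that
\[
\|\wh U-e^{i\varphi}(I\otimes W)U(I\otimes W)^\dagger\|_\infty\le\epsilon
\]
for some real $\varphi$ and unitary $W$.
\end{corollary}
\begin{proof}
The success probability is linear in the initial state, so take that state to be pure. Then $\sigma_Z$ is pure. Lemma~\ref{lem:forecast} with error $1/3$ gives Choi distance at most $1$ with probability at least $2/3$. Apply Lemma~\ref{lem:rigid} with even $N=\Theta(dr\log(4r)/(g\epsilon)^2)$.
\end{proof}

\subsection{An efficient protocol with one qubit of memory}

The protocol uses two subroutines. The \emph{overlap test} of Lemma~\ref{lem:overlap} takes unit vectors $a,b$ and a phase $\omega$. It returns a sign with mean $\Re(\omega\bra a\rho\ket b)$, where $\rho$ is the Choi state of the next queries. The \emph{training procedure} of Proposition~\ref{prop:train} returns a closed process $\wh\cQ=(\wh U_1,\dots,\wh U_N;\ket1\bra1)$ with environment $\C^{r^2}$.

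Let $N=Jm$, and divide $\wh\cQ$ into $J$ blocks of length $m$. Let $\mathcal V_i$ be the support of the Choi state of block $i$ when its environment starts maximally mixed. This space contains the support for every other starting state. It is spanned by $r^4$ MPS, one for each pair of initial and final basis vectors of the environment. We can therefore compute an orthonormal basis of it in polynomial time.

Define the $m$-query measurement $\M_i$ as follows. Draw $a,b$ independently and uniformly from that basis, draw $\omega$ uniformly from $\{1,-\mathrm i\}$, and run the overlap test. Record all choices and outcomes.

\begin{algorithm}[Learning with one qubit]\label{alg:main}
Put $R=r+r^2$ and $m=\lceil(32H/\epsilon)^2dR\log R\rceil$. With $c_1$ from Proposition~\ref{prop:train}, let $J$ be the least positive integer such that
\[
J\ge(40r^4/\epsilon)^4\,\bar\kappa,\qquad\text{where }\bar\kappa=c_1r\log(drmJ^2).
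\]
\begin{enumerate}
\item \emph{Train.} Run the training procedure with $N=Jm$ and $\zeta=1/J$, obtaining $\wh\cQ$.
\item \emph{Synchronize.} Draw $j$ uniformly from $\{1,\dots,J\}$, and perform $\M_1,\dots,\M_{j-1}$.
\item \emph{Wait.} Draw $t$ uniformly from $\{0,\dots,m-H\}$. Make $t$ queries on uniformly random computational basis states, and measure each output in that basis.
\item \emph{Predict.} Simulate Steps 2 and 3 on $\wh\cQ$, conditioning on the observed outcomes. Let $\wh\sigma$ be the resulting environment state, and put $T=(j-1)m+t$. Output $(\wh U_{T+1},\dots,\wh U_{T+H};\wh\sigma)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Efficient learning]\label{thm:main}
Algorithm~\ref{alg:main} learns horizon $H$ to error $\epsilon$. It uses $\poly(d,r,H,1/\epsilon)$ queries and time, and one qubit besides $\mathrm S$.
\end{theorem}

\begin{proof}
Both $m$ and $J$ are polynomially bounded, and Step 4 simulates a system of dimension $2dr^2$. The resource bounds therefore follow from those of the two subroutines.

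\textbf{The predicted outcomes become accurate.} Condition on the training transcript, which fixes $\M_1,\dots,\M_J$. Let $\sigma_*$, $\tau$ and $\kappa$ be as in Proposition~\ref{prop:train}, and put $z=\|\rho(\wh\cQ)-\rho_N(\tau)\|_1$. Let $p$, $q$ and $\wh p$ be the laws of the outcomes of all $J$ measurements on $\cP_N(U,\sigma_*)$, $\cP_N(U,\tau)$ and $\wh\cQ$, respectively. They come from one POVM on the three Choi states. Hence
\[
p\le\kappa q,\qquad\|q-\wh p\|_1\le z .
\]
The observed outcomes are the first $j-1$ coordinates of a sample from $p$. Fact~\ref{fact:merge} gives $\E_p\|p_j-q_j\|_1\le\sqrt{2\kappa/J}$. By \eqref{eq:condition}, $\E_q\|q_j-\wh p_j\|_1\le2z$, and so
\[
\E_p\|q_j-\wh p_j\|_1\le\min\{2,2\kappa z\}\le2\sqrt{\kappa z}.
\]
Now average over the training transcript. Since $\E\kappa\le\bar\kappa$ and $\E z\le1/J$, Cauchy--Schwarz yields
\begin{equation}\label{eq:sync}
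\E\|p_j-\wh p_j\|_1\le4\sqrt{\bar\kappa/J}.
\end{equation}

\textbf{The predicted Choi state is accurate.} Let $\alpha$ and $\wh\alpha$ be the Choi states of block $j$ for the device and the model, both conditioned on the outcomes of Step 2. Then $p_j=\M_j(\alpha)$ and $\wh p_j=\M_j(\wh\alpha)$. Let $P$ project onto $\mathcal V_j$, and put $x=\|P(\alpha-\wh\alpha)P\|_1\le2$. Comparing the mean signs for each of the at most $2r^8$ triples $(a,b,\omega)$ gives
\[
\|p_j-\wh p_j\|_1\ge\frac1{2r^8}\sum_{a,b}|\bra a(\alpha-\wh\alpha)\ket b|\ge\frac x{2r^8}.
\]
As $\wh\alpha=P\wh\alpha P$, we have $1-\tr P\alpha\le x$. By \eqref{eq:standard},
\[
\|\alpha-\wh\alpha\|_1\le x+2\sqrt x\le5r^4\|p_j-\wh p_j\|_1^{1/2}.
\]
Together with \eqref{eq:sync}, this gives $\E\|\alpha-\wh\alpha\|_1\le10r^4(\bar\kappa/J)^{1/4}\le\epsilon/4$.

\textbf{Every strategy is predicted.} Condition on Steps 1 and 2, and apply Theorem~\ref{thm:compare} to block $j$ of the device and of the model. Step 3 is equivalent to making $t$ Choi queries and measuring their registers in the computational basis. One strategy allowed in $\delta_t$ does this, and then runs a nearly optimal distinguishing strategy for the two conditional $H$-query processes. By \eqref{eq:condition}, the expected strategy distance between those processes is at most $2\delta_t$. Part (i) of the theorem now bounds the expected error by
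\[
2\,\E\|\alpha-\wh\alpha\|_1+16H\sqrt{dR\log R/m}\le\epsilon/2+\epsilon/2.\qedhere
\]
\end{proof}

\subsection{Technical lemmas}\label{sec:technical}

\subsubsection{Estimates for maximally entangled inputs}

\begin{lemma}[A closed environment forgets its inputs]\label{lem:forget}
Let $U_1,\dots,U_N$ be unitaries on $\C^d\otimes\C^R$. Put
\[
\Phi_u(X)=\tr_{\mathrm S}[U_u(I/d\otimes X)U_u^\dagger],\qquad
\Psi_u=\Phi_N\circ\cdots\circ\Phi_u,\qquad\Psi_{N+1}=\mathrm{id}.
\]
There are $g_1,\dots,g_N\ge0$ with $\sum_ug_u\le2\log R$ such that, for every reference $\mathrm F$ and every state $\xi$ on $\mathrm{SEF}$,
\[
\Bu\bigl(\Psi_{u+1}(\tr_{\mathrm S}U_u\xi U_u^\dagger),\ \Psi_u(\tr_{\mathrm S}\xi)\bigr)\le\sqrt{dRg_u}.
\]
If all $U_u$ are equal, then $g_1\le\dots\le g_N$.
\end{lemma}

\begin{proof}
Let $s_u$ be the von Neumann entropy of the normalized Choi operator of $\Psi_u$. Put $g_u=s_u-s_{u+1}$. Since $s_{N+1}=0$, these numbers sum to $s_1\le2\log R$.

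Consider the two channels from $\mathrm{SE}$ to $\mathrm E$ given by
\[
\mathcal A_u(X)=\Psi_{u+1}(\tr_{\mathrm S}U_uXU_u^\dagger),\qquad
\mathcal B_u(X)=\Psi_u(\tr_{\mathrm S}X)=\mathcal A_u(I/d\otimes\tr_{\mathrm S}X).
\]
Let $\alpha,\beta$ be their normalized Choi operators, with reference $\mathrm{S'E'}$. Then $\beta=I_{\mathrm S'}/d\otimes\tr_{\mathrm S'}\alpha$, and its entropy is $\log d+s_u$. Moving $U_u$ across the maximally entangled vector shows that $\alpha$ is unitarily equivalent to the normalized Choi operator of $\Psi_{u+1}\circ\tr_{\mathrm S}$. So the entropy of $\alpha$ is $\log d+s_{u+1}$. The form of $\beta$ gives $\tr\alpha\log\beta=\tr\beta\log\beta$. Hence
\[
\mathsf D(\alpha\|\beta)=s_u-s_{u+1}=g_u .
\]
In particular $g_u\ge0$. By \eqref{eq:standard}, $\alpha$ and $\beta$ have purifications at distance at most $\sqrt{g_u}$. Both are maximally mixed on $\mathrm{S'E'}$, so they are the normalized Choi vectors of isometries $V,V'$ that dilate $\mathcal A_u,\mathcal B_u$. Thus $\|V-V'\|_\infty^2\le\|V-V'\|_2^2\le dRg_u$. Applying $V$ and $V'$ to a purification of $\xi$ proves the bound.

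If all $U_u$ are equal, then $\mathcal A_{u-1}=\Phi_1\circ\mathcal A_u$ and $\mathcal B_{u-1}=\Phi_1\circ\mathcal B_u$. Data processing gives $g_{u-1}\le g_u$.
\end{proof}

\begin{lemma}[Predicting the next Choi state]\label{lem:forecast}
For every $N$ and $\epsilon$, there are $J=\widetilde O(d^2r^3/\epsilon^2)$ and an estimator for Algorithm~\ref{alg:blocks} that outputs a unitary $\wh U$ on $\C^d\otimes\C^r$ and a pure state $\wh\psi$ with
\[
\E\|\rho_N(\wh U,\wh\psi)-\rho_N(U,\sigma_Z)\|_1\le\epsilon .
\]
\end{lemma}

\begin{proof}
Put $\mu=\epsilon/(16JN)$. Let $\Theta$ be a $\mu$-net of pairs consisting of a unitary and an initial unit vector, in the operator and Euclidean norms. The volume bound allows $\log|\Theta|=O(d^2r^2\log(1/\mu))$. Let $p^\theta$ be the law of the outcomes of $J$ blocks under $\theta\in\Theta$, and let $q$ be the uniform mixture of these laws.

Given the first $j-1$ outcomes, choose $\wh\theta$ of positive likelihood that minimizes $\|p^{\wh\theta}_j-q_j\|_1$. Output its unitary and its conditional environment state, which is pure.

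First suppose that the true pair $\theta$ lies in $\Theta$. Since $p^\theta\le|\Theta|q$, Fact~\ref{fact:merge} and the triangle inequality give
\[
\E\|p_j^{\wh\theta}-p_j^\theta\|_1\le2\sqrt{2\log|\Theta|/J}.
\]
These conditional laws come from a Haar-random measurement of the two Choi states in the statement. Both have rank at most $r$. By Fact~\ref{fact:haar}, their expected trace-norm distance is $O(\sqrt{r\log|\Theta|/J})$. This is at most $\epsilon/2$ for some $J$ of the stated size.

Next consider any unitary and any pure initial state. If $p$ is the density of the transcript, the expected error is
\[
\int\|p(Z)\rho_N(\wh U,\wh\psi)-p(Z)\rho_N(U,\sigma_Z)\|_1\,dZ .
\]
The second term describes the joint state of the transcript and one more block, which takes at most $JN$ queries to produce. Moving to a nearby net point changes this state, and $p$, by at most $2(JN+1)\mu$ each. So the expected error changes by at most $\epsilon/2$.

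Finally, for a mixed initial state, $\sigma_Z$ is the posterior mixture of the conditional states of its pure components. The bound follows by convexity.
\end{proof}

\begin{lemma}[Stable identification]\label{lem:rigid}
Let $U$ satisfy the hypothesis of Corollary~\ref{cor:identify}, and let $\wh U$ have the same dimensions. Suppose that $N$ is even and $\|\rho_N(U,\psi)-\rho_N(\wh U,\wh\psi)\|_1\le1$ for pure $\psi,\wh\psi$. Then, for some real $\varphi$ and unitary $W$,
\[
\|\wh U-e^{i\varphi}(I\otimes W)U(I\otimes W)^\dagger\|_\infty=O\Bigl(g^{-1}\sqrt{dr\log(4r)/N}\Bigr).
\]
\end{lemma}

\begin{proof}
Identify an operator $Y$ on $\mathrm E$ with $I\otimes Y$. Let $\|\cdot\|$ be the Hilbert--Schmidt norm scaled so that $\|I\|=1$. Then $\Phi(Y)$ and $T(Y):=d^{-1}\tr_{\mathrm S}\wh UYU^\dagger$ are the orthogonal projections of $UYU^\dagger$ and $\wh UYU^\dagger$ onto the operators on $\mathrm E$. By Pythagoras and the hypothesis, all $Y,Y'$ on $\mathrm E$ satisfy
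\begin{equation}\label{eq:gap}
\|UYU^\dagger-Y'\|^2\ge\|Y\|^2-\|\Phi(Y)\|^2\ge g\,\|Y-(\tr Y/r)I\|^2 .
\end{equation}

By Uhlmann's theorem, $\|T^N(\ket{\wh\psi}\bra\psi)\|_1$ is the root fidelity of the two Choi states, so it is at least $1/2$. Thus $N$ applications of $T$ reduce the squared Hilbert--Schmidt norm of $\ket{\wh\psi}\bra\psi$ by a factor of at most $4r$. Some two consecutive applications retain a fraction at least $1-\nu$, where $\nu=2\log(4r)/N$. We may assume $\nu\le1$. Rescaling gives $X$, $X'=T(X)$ and $X''=T(X')$ with
\[
\|X\|=1,\qquad\|\wh UXU^\dagger-X'\|\le\sqrt\nu,\qquad\|\wh UX'U^\dagger-X''\|\le\sqrt\nu .
\]
The inequality $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$ of \cite{AY81} gives $\|U|X|U^\dagger-|X'|\|\le\sqrt{2\nu}$, and likewise for $X',X''$. By \eqref{eq:gap}, and because their norms are $1-O(\sqrt\nu)$, both $|X|$ and $|X'|$ are within $O(\sqrt{\nu/g})$ of $I$. So $X,X'$ are equally close to unitaries $W,W'$.

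Up to errors $O(\sqrt{\nu/g})$, we now have $\wh UWU^\dagger\approx W'$ and $\wh UW'U^\dagger\approx X''$. Hence $UW^\dagger W'U^\dagger\approx W'^\dagger X''$. By \eqref{eq:gap}, the unitary $W^\dagger W'$ is within $O(\sqrt\nu/g)$ of a phase $e^{i\varphi}$. Therefore $\|\wh U-e^{i\varphi}WUW^\dagger\|=O(\sqrt\nu/g)$. Passing to the operator norm costs a factor $\sqrt{dr}$.
\end{proof}

\subsubsection{Measuring the Choi state with one qubit}

\begin{lemma}[Overlap test]\label{lem:overlap}
Let $a,b\in(\C^d)^{\otimes2t}$ be unit vectors, and let $|\omega|=1$. There is a $t$-query experiment on $\mathrm S$ and one qubit with the following properties.
\begin{enumerate}
\item[\rm(i)] Its outcome law and conditional environment states are those of $t$ Choi queries followed by a rank-one POVM that depends only on $a,b,\omega$.
\item[\rm(ii)] Its outcome contains a sign $X$ with $\E X=\Re(\omega\bra a\rho\ket b)$, where $\rho$ is the Choi state.
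\item[\rm(iii)] If $a,b$ are MPS of bond dimension $\chi$, it takes time $\poly(d,t,\chi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Flat bases.} Take an eigenbasis of the marginal of $a$ on the first site, and apply the Fourier transform to it. Each vector of the new basis has probability $1/d$. Condition $a$ on the outcome and repeat on the next site. This defines an orthonormal basis
\[
e^a(y)=e^a_1(y_1)\otimes e^a_2(y_{\le2})\otimes\cdots\otimes e^a_{2t}(y),\qquad y\in\mathbb Z_d^{2t},
\]
in which $a=d^{-t}\sum_y\alpha(y)e^a(y)$ with $|\alpha(y)|=1$. Define $e^b$ and $\beta$ in the same way. For MPS, the local bases along a given $y$ and the final phase take polynomial time to compute.

\textbf{The measurement.} Draw $s\in\mathbb Z_d^{2t}$ uniformly, and prepare the qubit in $(\ket0+\ket1)/\sqrt2$. Process the Choi registers in order. At site $k$, with earlier outcomes $y_{<k}$, apply a unitary controlled by the qubit. For every value of $y_k$, it maps $e^a_k(y_{\le k})$ to $\ket{y_k}$ on control $0$, and $e^b_k((y+s)_{\le k})$ to $\ket{y_k}$ on control $1$. Then measure the site. The Kraus operator for the full outcome $y$ is
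\[
\tfrac1{\sqrt2}\bigl(\ket0\bra{e^a(y)}+\ket1\bra{e^b(y+s)}\bigr).
\]
Finally, measure the qubit in the basis $(\alpha(y)\ket0\pm\omega\beta(y+s)\ket1)/\sqrt2$, and let $X$ be the sign. Given $s$, the POVM vectors are
\[
\tfrac12\bigl(\alpha(y)e^a(y)\pm\omega\beta(y+s)e^b(y+s)\bigr).
\]
Subtract the probabilities of the two signs, sum over $y$, and average over $s$. With $y'=y+s$, this gives
\[
\E X=d^{-2t}\sum_{y,y'}\Re\Bigl(\omega\,\overline{\alpha(y)}\beta(y')\bra{e^a(y)}\rho\ket{e^b(y')}\Bigr)=\Re(\omega\bra a\rho\ket b).
\]

\textbf{Removing the references.} We may process $\mathrm A_i$ just before query $i$, and $\mathrm B_i$ just after it. For every vector $e$, we have $(\bra e\otimes I)\ket\Gamma=d^{-1/2}\ket{\bar e}$. Processing $\mathrm A_i$ is therefore the same as drawing its outcome uniformly and, controlled by the qubit, preparing $\mathrm S$ in the complex conjugate of the corresponding basis vector. No reference register is needed.
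\end{proof}

\subsubsection{Training on a drifting environment}

\begin{proposition}[Training]\label{prop:train}
There is an absolute constant $c_1$ with the following property. For $N\ge1$ and $0<\zeta\le1$, a procedure made of overlap tests uses $\poly(d,r,N,1/\zeta)$ queries and time, and outputs a closed process $\wh\cQ=(\wh U_1,\dots,\wh U_N;\ket1\bra1)$ with environment $\C^{r^2}$. Let $\sigma_*$ be the conditional state of $\mathrm E$ when it ends. There are a state $\tau$ and a number $\kappa$, determined by the device and the transcript, such that
\[
\sigma_*\preceq\kappa\tau,\qquad
\E\kappa\le c_1r\log(drN/\zeta),\qquad
\E\|\rho(\wh\cQ)-\rho_N(\tau)\|_1\le\zeta .
\]
\end{proposition}

\begin{proof}
Put $L=\lceil Nr(25N/\zeta)^4\rceil$, $D=d^2r^2L$ and $K=4ND^5L^2$.

\textbf{The procedure.} Maintain subspaces $\cS_0=\C$ and
\[
\cS_t\subseteq\cT_t:=\cS_{t-1}\otimes\C^d\otimes\C^d,\qquad1\le t\le N,
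\]
with $\cS_t=\{0\}$ initially. Let $P_t,Q_t$ project onto $\cS_t,\cT_t$. Run a number of stages drawn uniformly from $\{1,\dots,L\}$. In each stage, all subspaces below are those at the start of the stage.
\begin{enumerate}
\item Let $\cI$ be the set of tuples $(t,a,b,\omega)$, where $a,b$ range over an orthonormal basis of $\cT_t$ and $\omega\in\{1,-\mathrm i\}$.
\item Draw $k$ uniformly from $\{K,\dots,2K-1\}$. Run $k$ consecutive overlap tests on independent uniform tuples $\iota_1,\dots,\iota_k\in\cI$, obtaining signs $X_1,\dots,X_k$.
\item Put $\wh x_\iota=\frac{|\cI|}k\sum_{i:\iota_i=\iota}X_i$. Let $\wh G_t$ be the Hermitian part of the operator on $\cT_t$ with entries $\wh x_{(t,a,b,1)}+\mathrm i\,\wh x_{(t,a,b,-\mathrm i)}$.
\item For each $t$, compress $\wh G_t$ to the orthogonal complement of $\cS_t$ in $\cT_t$. Add to $\cS_t$ the eigenvectors for its $r^2$ largest eigenvalues, or all eigenvectors if there are fewer.
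\end{enumerate}
The subspaces only grow, so the inclusions are preserved. We have $\dim\cT_t\le D$ and $|\cI|\le2ND^2$. Storing a basis of each $\cS_t$ in the coordinates of $\cT_t$ represents all these vectors as MPS of bond dimension at most $D$. Thus the stages take polynomial time. Step 4 of the analysis below builds $\wh\cQ$ from the last stage.

\textbf{Step 1: estimation.} In a given stage, let $\sigma_i$ be the conditional state of $\mathrm E$ before $\iota_i$ is drawn. Put
\[
\bar\sigma=\frac1k\sum_{i\le k}\sigma_i,\qquad
G_t=Q_t\rho_t(\bar\sigma)Q_t,\qquad
\gamma_t=\|\wh G_t-G_t\|_1 .
\]
Fix $\iota=(t,a,b,\omega)$. Given the past, $|\cI|X_i\mathbf 1\{\iota_i=\iota\}$ has mean $\Re(\omega\bra a\rho_t(\sigma_i)\ket b)$ and second moment $|\cI|$. Martingale differences are orthogonal, so $\wh x_\iota$ estimates $\Re(\omega\bra aG_t\ket b)$ with mean squared error at most $|\cI|/K$. Hence $\E\|\wh G_t-G_t\|_2^2\le4ND^4/K$, and
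\begin{equation}\label{eq:gamma}
\E\gamma_t\le\sqrt{4ND^5/K}=1/L .
\end{equation}

\textbf{Step 2: a random stage misses little weight.} Put $\lambda_t=\tr[(Q_t-P_t)\rho_t(\bar\sigma)]$, and let $\Pi_t$ project onto the vectors added to $\cS_t$ in this stage. By \eqref{eq:choi}, the compression of $G_t$ to the range of $Q_t-P_t$ has rank at most $r^2$. So some projector $\Pi'\preceq Q_t-P_t$ of the same rank as $\Pi_t$ has $\tr\Pi'G_t=\lambda_t$. The choice of $\Pi_t$ gives $\tr\Pi_t\wh G_t\ge\tr\Pi'\wh G_t$. Since $\bar\sigma\preceq I$,
\[
\tr\Pi_t\rho_t(I)\ge\tr\Pi_tG_t\ge\lambda_t-2\gamma_t .
\]
Imagine running all $L$ stages. Their projectors $\Pi_t$ are mutually orthogonal, and the fixed operator $\rho_t(I)$ has trace $r$. So the left sides sum to at most $r$. For the uniformly chosen last stage, \eqref{eq:gamma} gives
\[
\E\lambda_t\le(r+2)/L\le3r/L .
\]
From now on all quantities refer to that stage. By \eqref{eq:choi}, $\tr Q_t\rho_t(\bar\sigma)=\tr P_{t-1}\rho_{t-1}(\bar\sigma)$. Telescoping gives $1-\tr Q_t\rho_t(\bar\sigma)=\sum_{u<t}\lambda_u$. Therefore \eqref{eq:standard} implies
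\begin{equation}\label{eq:marginals}
\E\|\wh G_t-\rho_t(\bar\sigma)\|_1\le1/L+2\sqrt{3Nr/L}.
\end{equation}

\textbf{Step 3: the average dominates the current state.} The tests do not depend on $k$, so we may imagine continuing the last stage to define $\sigma_1,\dots,\sigma_{2K}$ independently of $k$. Then $\sigma_*=\sigma_{k+1}$. We use the elliptical potential argument \cite{APS11}. Put
\[
A_i=I+\sigma_1+\dots+\sigma_i,\qquad w_i=\tr(\sigma_{i+1}A_i^{-1})\le1 .
\]
Since $\det(I+M)\ge1+\tr M$ for $M\succeq0$, we have $\log\det A_{i+1}-\log\det A_i\ge\log(1+w_i)\ge w_i/2$. Summing over $K\le i<2K$ gives $\E w_k\le2r\log(1+2K)/K$. Define
\[
\tau=\frac{A_k}{k+r},\qquad\kappa=\tr(\sigma_*\tau^{-1})=(k+r)w_k .
\]
Then $\sigma_*\preceq\kappa\tau$, and $\E\kappa\le6r\log(1+2K)\le c_1r\log(drN/\zeta)$. Also $\|\tau-\bar\sigma\|_1\le2r/K\le1/L$. With \eqref{eq:marginals}, the errors $\eta_t=\|\wh G_t-\rho_t(\tau)\|_1$ satisfy
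\[
\E\eta_t\le\eta:=6\sqrt{Nr/L}\le1 .
\]

\textbf{Step 4: rounding to a closed process.} Keep the positive eigenvalues among the $r^2$ largest of $\wh G_t$, and set the rest to zero. The trace-norm distance between Hermitian matrices is at least the $\ell_1$ distance between their ordered spectra. As $\rho_t(\tau)$ is positive of rank at most $r^2$, this truncation moves $\wh G_t$ by at most $\eta_t$. Normalizing gives a state $\tilde\rho_t$ with
\[
\|\tilde\rho_t-\rho_t(\tau)\|_1\le4\eta_t .
\]
If the truncation is zero, any product pure state satisfies this bound. Let $\phi_t$ be a purification of $\tilde\rho_t$ with purifying space $\C^{r^2}$. Put $\phi_0=\ket1$ and $\eta_0=0$.

Choose a unitary $\wh U_t$ on $\C^d\otimes\C^{r^2}$ that minimizes $\|\wh U_t(\phi_{t-1}\otimes\Gamma)-\phi_t\|$. It is a polar factor of a $dr^2\times dr^2$ matrix obtained by MPS contraction, so it takes polynomial time to compute. By Uhlmann's theorem, \eqref{eq:standard} and \eqref{eq:choi},
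\[
\|\wh U_t(\phi_{t-1}\otimes\Gamma)-\phi_t\|^2
\le\|\tilde\rho_{t-1}\otimes I/d-\tr_{\mathrm B_t}\tilde\rho_t\|_1
\le4(\eta_{t-1}+\eta_t).
\]
Unitaries preserve distances, so these errors add. The global vector after $N$ Choi queries to $\wh\cQ$ is within $2\sum_t\sqrt{\eta_{t-1}+\eta_t}$ of $\phi_N$. Hence
\[
\E\|\rho(\wh\cQ)-\rho_N(\tau)\|_1\le4\eta+4N\sqrt{2\eta}\le10N\sqrt\eta\le25N(Nr/L)^{1/4}\le\zeta.\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Nonadaptive incoherent protocols}

As in \cite{CO26a}, an incoherent query may use a fresh ancilla, but measures or discards all its registers at once. The protocol is nonadaptive if its inputs and measurements depend only on private randomness.

\begin{theorem}\label{thm:lower}
For $d=2$ and $r=2\ell$, every nonadaptive incoherent protocol that learns horizon $r+1$ to error $1/4$ uses $2^{\Omega(r)}$ queries.
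\end{theorem}

\begin{proof}
\textbf{The family.} The environment consists of a cyclic clock with $\ell$ positions and a qubit, called the coin. They start at position $1$ and in $\ket0$. Let $V_1,\dots,V_\ell$ be independent operators of the form $v_1\mathsf X+v_2\mathsf Y+v_3\mathsf Z$, where $\mathsf X,\mathsf Y,\mathsf Z$ are the Pauli matrices and $v$ is uniform on the real unit sphere.

At position $t$, a query applies $V_t$ to $\mathrm S$ controlled by the coin. If $t=\ell$, it then applies $W_h=\mathsf H\mathsf Z^h$ to the coin, where $\mathsf H$ is the Hadamard gate and $h\in\{0,1\}$ is hidden. Finally it advances the clock. This defines one unitary on $\mathrm{SE}$.

\textbf{Information required for prediction.} Given the $V_t$ and the clock position, a strategy can measure the coin by sending an equal superposition of the eigenvectors of $V_t$. It can leave the coin undisturbed by sending the $+1$ eigenvector. Measure the coin, leave it for $2\ell-1$ queries, and measure it again. Between the measurements, $W_h$ acts exactly twice. Since $W_0^2=I$ and $W_1^2=\mathsf X\mathsf Z$, the parity of the two results is $h$, whatever the state of the coin.

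A prediction with error below $1$ therefore determines $h$, and the protocol gives one with probability at least $3/4$. So the transcript laws $p^0,p^1$ satisfy $\|p^0-p^1\|_1\ge1$ for every choice of the $V_t$.

\textbf{Information available from the transcript.} Suppose that the protocol makes at most $n$ queries. Fix its random seed, purify its inputs and refine its measurements to rank one. This can only increase the distance between the transcript laws. We write sums over outcomes; integrals are treated in the same way.

If a unitary $V$ acts on $\mathrm S$ in query $i$, outcome $y$ has an amplitude $f_{i,y}(V)$ that is linear in $V$, with $\sum_y|f_{i,y}(V)|^2=1$. At clock position $t$, put
\[
\beta_i=\sum_y|f_{i,y}(I)|\,|f_{i,y}(V_t)| .
\]
Every real-linear map $f:\mathbb R^3\to\C$ vanishes somewhere on the sphere, so $|f|$ is nonconstant there unless $f=0$. By compactness, there is an absolute $c<1$ with $\E|f(v)|\le c(\E|f(v)|^2)^{1/2}$ for all such $f$. Cauchy--Schwarz then gives $\E\beta_i\le c$.

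Insert a complete dephasing of the coin just before an application of $W_h$. During the preceding period, each outcome multiplies the off-diagonal entry of the coin by $f_{i,y}(I)\overline{f_{i,y}(V_t)}$. So the insertion changes the joint state of transcript and coin by at most $\prod_i\beta_i$ in trace norm, where $i$ ranges over that period. This holds for any state at the start of the period. By nonadaptivity the $\ell$ factors are independent, and the product has mean at most $c^\ell$.

There are at most $n/\ell$ insertions. After all of them the transcript law does not depend on $h$, because dephasing absorbs $\mathsf Z^h$. Averaging over the seed and the $V_t$ gives $1\le2(n/\ell)c^\ell$. Hence $n\ge\ell c^{-\ell}/2$.
\end{proof}

\subsection{The length of the Choi state}

\begin{proposition}\label{prop:tight}
Let $r=d^k$ with $k\ge1$, and let $H\ge4k$. There are $U,U'$ and a pure state $\sigma$ with $\|\cP_H(U,\sigma)-\cP_H(U',\sigma)\|_\diamond=2$ such that, for every $N$,
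\[
\|\rho_N(U,\sigma)-\rho_N(U',\sigma)\|_1\le22\sqrt{\frac N{drH^2}} .
\]
\end{proposition}

\begin{proof}
Let $U$ be the delay line $\ket a\ket{e_1\cdots e_k}\mapsto\ket{e_k}\ket{a\,e_1\cdots e_{k-1}}$, with the environment starting in $\ket{1^k}$. Put $\theta=\pi/(H-2k)\le2\pi/H$ and
\[
U'=U\exp\bigl(i\theta\ket{0^{k+1}}\bra{0^{k+1}}\bigr).
\]
On a string $x$ of basis inputs, the two processes differ by the phase $e^{i\theta f(x)}$, where $f(x)$ counts the occurrences of $0^{k+1}$ in $x$.

On the input $(\ket{0^{H-k}1^k}+\ket{1^H})/\sqrt2$, the environment returns to $\ket{1^k}$ in both branches. Under $U'$ the first branch gains the phase $-1$. The two output states are therefore orthogonal.

After $N$ Choi queries, the two global vectors have inner product $\E e^{i\theta f(x)}$ for uniform $x$. Each occurrence has probability $1/(dr)$. Two occurrences at distance $u\le k$ have joint probability $d^{-u}/(dr)$, and more distant ones are independent. Thus $\operatorname{Var}f\le3N/(dr)$. Since $1-|\E e^{i\theta f}|^2\le\theta^2\operatorname{Var}f$, the Choi states are at trace-norm distance at most $2\theta\sqrt{3N/(dr)}$. This gives the claim.
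\end{proof}

\end{document}
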